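\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sG}{\mathsf G}
\newcommand{\one}{\mathbf 1}
\newcommand{\Nloc}{N^{\mathrm{loc}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}

\title{Exact Minimax Constants in Exponential Family Regression\\
under Star-Shaped and Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

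\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the natural parameters of $n$ independent exponential family observations over a star-shaped set $K\subset[-M,M]^n$. Li, Yi and Neykov found the minimax squared error up to factors that depend on $M$, and raised the problem of removing this dependence. We sharpen their theorem to the level of exact constants. We attach to $K$ an index $\eta\le2M$, defined by a cubic analogue of the local entropy equation. For every convex $K$, the minimax risk equals
\[
\bigl(1+O(\eta^{1/3})\bigr)\times\text{the minimax risk of the Gaussian model with the same Fisher information}.
\]
For every star-shaped $K$, a comparison of the same kind holds after a small change in the noise level. The index tends to zero for monotone sequences and for H\"older classes of any smoothness.

For convex sets of small index, this gives a local entropy formula with absolute constants for the variance-stabilized parameter. We also show that some restriction on $K$ is needed: in general the factor in the earlier theorem is at least of order $e^M/M^2$.

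As an application, the minimax risk of monotone Bernoulli regression is asymptotic to $c_*(4M+4\sinh M)^{2/3}n^{1/3}$, where $c_*$ is an absolute constant.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem Formulation}

Let $\Theta=[-M,M]$, and let $K\subset\Theta^n$ be a known star-shaped set with at least two points. For an unknown $\theta\in K$, the data are independent variables $Y_i\sim P_{\theta_i}$, $1\le i\le n$. The family $\sP=(P_v)_{v\in\Theta}$ has densities
\begin{equation}\label{eq:family}
p_v(y)=h(y)\exp\{vT(y)-A(v)\},
\end{equation}
where $A''>0$ and $\Theta$ lies in the interior of the natural parameter space. For a function $\psi:\Theta\to\mathbb R$, applied coordinatewise, put
\[
\cR_\psi(\sP,K)=\inf_{\hat\psi}\sup_{\theta\in K}\E_\theta\|\hat\psi(Y)-\psi(\theta)\|_2^2 .
\]
We omit the subscript when $\psi$ is the identity.

The main theorem of Li, Yi and Neykov \cite{LYN} states that $\cR(\sP,K)$ has order $\epsilon^{*2}\wedge\diam(K)^2$, where $\epsilon^*$ solves a local entropy equation. The constants involve the extreme values of $A''$. For Bernoulli or Poisson data, the upper and lower bounds therefore differ by a factor exponential in $M$. Removing the dependence on $M$ is the first open problem listed in that paper.

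Our aim is to identify the missing factor. Let $J=A''$ be the Fisher information, and define the variance-stabilizing transformation and the associated Gaussian families by
\begin{equation}\label{eq:gauss}
\phi(v)=\int_0^v\sqrt{J(w)}\,dw,\qquad \sG_s=\bigl(N(\phi(v),1/s)\bigr)_{v\in\Theta},\qquad \sG=\sG_1 .
\end{equation}
The family $\sG_s$ has Fisher information $sJ$. We compare $\cR_\psi(\sP,K)$ with $\cR_\psi(\sG,K)$ with leading constant one, and bound the remainder by the local geometry of $K$.

\subsection{Related Literature}

Entropy bounds on the minimax risk go back to Le Cam \cite{LeCam}, Birg\'e \cite{Birge}, and Yang and Barron \cite{YB}. Neykov \cite{Neykov} showed that local entropy determines the rate in the Gaussian sequence model over every bounded convex set. This was extended to star-shaped sets and contaminated data in \cite{PN}, to exponential families in \cite{LYN}, and to heavy-tailed noise in \cite{PPN,LN}. Rates for isotonic estimation in exponential families appear in \cite{YSF}. These results do not identify the leading constant.

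The benchmark \eqref{eq:gauss} is due to Grama and Nussbaum \cite{GN}. They proved that \eqref{eq:family} is asymptotically equivalent to it, in Le Cam's sense, when $\theta_i=f(i/n)$ and $f$ has H\"older smoothness greater than $1/2$. Brown, Cai and Zhou \cite{BCZ} built estimators from a related transformation. Equivalence covers all bounded losses, but the theorem of \cite{GN} needs smoothness. We treat quadratic losses only, and impose no smoothness.

Our proof is closest to the work on channel universality in low-rank matrix estimation \cite{LKZ,DAM,KXZ}. There the mutual information depends on the output channel only through its Fisher information, because every entry of the signal is close to zero. The error of that approximation is a sum of third moments of the signal. In our problem this sum can be of order $n$, far more than the risk. We replace it by a sum of \emph{posterior} third moments, which we bound uniformly over all priors on $K$.

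We borrow several further ideas: the I-MMSE identity \cite{GSV}, the weak-input expansion of mutual information \cite{PvM}, differentiation of information with respect to an erasure probability \cite{AKB,Montanari}, and the conversion of covering entropy into prediction risk \cite{YB}.

\subsection{Our Contributions}

\begin{itemize}
\item For every star-shaped $K$ we recover the rate of \cite{LYN} and add a finite-sample Gaussian comparison with leading constant one. For convex $K$ the relative error is $O(\eta^{1/3})$ (Theorem \ref{thm:main}).
\item For convex $K$ of small index, we determine $\cR_\phi(\sP,K)$ by local entropy, up to constants that depend neither on $M$ nor on the family (Theorem \ref{thm:main}(iv)).
\item We show that the dependence on $M$ in \cite{LYN} cannot be removed for all $K$, even convex ones (Proposition \ref{prop:sharp}).
\item We find the exact dependence on $M$ and on the family in monotone regression, the motivating example of \cite{LYN} (Corollary \ref{cor:mono}).
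\end{itemize}

\subsection{Organization}

Section \ref{sec:theory} builds up to the main theorem and examines its hypotheses. Section \ref{sec:example} gives examples, and Section \ref{sec:discussion} describes what remains open. Proofs are collected in Appendix \ref{sec:proofs}.

\subsection{Notations and Definitions}

We write $B_2(x,\epsilon)$ for a closed Euclidean ball, $I$ for mutual information and $H$ for Shannon entropy. For $S\subset\mathbb R^n$, let $\cM(S,\sigma^2)$ be the minimax squared error for estimating $x\in S$ from one draw of $N(x,\sigma^2\mathrm{Id})$. Thus $\cR_\phi(\sG_s,K)=\cM(\phi(K),1/s)$.

\begin{definition}[Local entropy and critical radius]
For a bounded $S\subset\mathbb R^n$, let $\Nloc_S(\epsilon)$ be the largest number of points with pairwise distances greater than $\epsilon/4$ in a set $S\cap B_2(x,\epsilon)$, $x\in S$. Put
\[
\epsilon^*(S)=\sup\{\epsilon:\epsilon^2\le\log\Nloc_S(\epsilon)\},\qquad \epsilon^*=\epsilon^*(K).
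\]
\end{definition}

This is a packing version of the radius in \cite{LYN}, with numerical tuning constants. Since $\epsilon^*\le4\diam(K)$, there is no need to truncate at the diameter.

\begin{definition}[Cubic index]
Let $N_3(\tau)$ be the least $N$ such that every set $K\cap B_2(\theta,\epsilon^*)$, $\theta\in K$, can be covered by $N$ closed $\ell_3$-balls of radius $\tau$. Put
\[
\Delta=\inf_{\tau>0}\{\tau^3+\log N_3(\tau)\},\qquad \eta=\Delta/\epsilon^{*2}.
\]
\end{definition}

Using a single ball and $\|x\|_3^3\le\|x\|_\infty\|x\|_2^2$ gives
\begin{equation}\label{eq:etabound}
0<\eta\le\sup\{\|x-y\|_\infty:x,y\in K,\ \|x-y\|_2\le\epsilon^*\}\le2M .
\end{equation}
Informally, $\eta$ is small when the entropy of $K$ at the critical radius comes from perturbations that are small in each coordinate.

We use only the following properties of the model.

\begin{definition}[Regular family]
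Let $L\ge1$. A family $(P_v)_{v\in\Theta}$ of mutually absolutely continuous laws with densities $p_v$ is \emph{regular} if:
\begin{enumerate}
\item[(R1)] $\KL(P_w\|P_v)\le L(w-v)^2$ for all $v,w$.
\item[(R2)] There are scores $\ell_v$ with $\|\ell_v\|_{L^3(P_v)}\le L$ such that $J(v)=\E_v\ell_v^2$ is $L$-Lipschitz and
\[
\|p_w/p_v-1-(w-v)\ell_v\|_{L^3(P_v)}\le L(w-v)^2\qquad\text{for }|w-v|\le1/L .
\]
\item[(R3)] There is a statistic $g$ with $|g|\le1$ whose mean $\mu(v)=\E_vg$ satisfies $|\mu(w)-\mu(v)|\ge|w-v|/L$.
\end{enumerate}
A function $\psi$ is \emph{admissible} if $1/L\le\psi'\le L$ and $\psi'$ is $L$-Lipschitz.
\end{definition}

Every family \eqref{eq:family} is regular for some $L$. If $\sP$ is regular, then after enlarging $L$ the map $\phi$ is admissible, and $\sG_s$ is regular uniformly over $s$ in a compact subset of $(0,\infty)$; see Appendix \ref{app:facts}. From now on, all families are regular and $\psi$ is admissible.

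Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ depend only on $M$ and $L$. They never depend on $n$, on $K$ or on a prior. The symbols $c_0$, $C_0$, $c_*$ denote positive absolute constants.

The \emph{thinned sample} $Y^u$ keeps each $Y_i$ independently with probability $u$ and replaces it by an erasure symbol otherwise. We write $Y^u_{-i}$ for this sample without its $i$th entry. All priors on $K$ are finitely supported. Given a prior and data $D$, put
\[
m(D)=\E\|\psi(\theta)-\E[\psi(\theta)\mid D]\|_2^2,\qquad
\Lambda_i(D)=\E|\theta_i-\E[\theta_i\mid D]|^3 .
\]

\section{Theoretical Results}\label{sec:theory}

\subsection{Lower Bound}

We begin with bounds of the right order, which will let us turn additive remainders into relative ones. The first is a standard use of Fano's inequality, as in \cite{Neykov,LYN}.

\begin{lemma}\label{lem:lower}
We have $\cR_\psi(\sP,K)\ge c\,\epsilon^{*2}$. Also, $\cM(S,4)\ge\epsilon^*(S)^2/320$ for every bounded $S$.
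\end{lemma}

\subsection{Upper Bound}

The next lemma is a Le Cam--Birg\'e bound that keeps track of the thinning rate. It supplies a pilot estimator.

\begin{lemma}\label{lem:pilot}
For $u\in(0,1]$ there is an estimator $\hat\theta(Y^u)\in K$ with
\[
\sup_{\theta\in K}\E_\theta\|\hat\theta-\theta\|_2^3\le C(\epsilon^*/\sqrt u)^3 .
\]
Also, $\cM(S,2^{-11})\le C_0\,\epsilon^*(S)^2$ for every bounded connected $S$.
\end{lemma}

The cubic index enters through the following bound. Note that $\theta_i$ is estimated without its own observation.

\begin{lemma}\label{lem:cubic}
For every prior on $K$, every $u\in(0,1]$ and any additional data $D_1,\dots,D_n$,
\[
\sum_{i=1}^n\Lambda_i(Y^u_{-i},D_i)\le C\Delta u^{-3/2}.
\]
\end{lemma}

\subsection{Comparison of Two Families}

Up to a third moment, a single observation acts only through its Fisher information.

\begin{lemma}\label{lem:one}
Let $\xi\in\Theta$ be finitely supported, with mean $\bar\xi$, variance $V$ and $\Lambda=\E|\xi-\bar\xi|^3$. Let $Y\sim P_\xi$ given $\xi$.
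\begin{enumerate}
\item[(a)] $I(\xi;Y)=\frac12J(\bar\xi)V+O(\Lambda)$.
\item[(b)] If $f$ is $C$-Lipschitz, then $\Var\E[f(\xi)\mid Y]=O(\Lambda)$.
\item[(c)] Let $\chi$ be continuously differentiable, with $(\chi')^2$ bounded by $C$ and $C$-Lipschitz. Given $\xi$, let $X'\sim N(\chi(\xi),1)$ be independent of $Y$. Then
\[
\Var\chi(\xi)=\chi'(\bar\xi)^2V+O(\Lambda),\qquad I(\xi;X'\mid Y)=\tfrac12\chi'(\bar\xi)^2V+O(\Lambda).
\]
\end{enumerate}
Parts (b) and (c) require only (R1).
\end{lemma}

Side information can lower a Bayes risk abruptly. The next lemma shows that, when it carries little information, its benefit is cancelled by discarding a small fraction of the sample.

\begin{lemma}\label{lem:stable}
Let $\delta\in(0,1/2]$. Given $\theta$, let $D$ be independent of $Y$ and of the thinning. Then
\[
m(Y)\le m(Y^{1-\delta},D)+C\Delta+\frac C\delta\,I(\theta;D\mid Y^{1-\delta}).
\]
\end{lemma}

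We combine these lemmas by exchanging the observations of one family for those of another in random order. The outcome is that Fisher information orders minimax risks.

\begin{theorem}\label{thm:compare}
Let $\sP$ and $\sQ$ be regular families with Fisher informations $J_\sP$ and $J_\sQ$.
\begin{enumerate}
\item[(a)] If $K$ is star-shaped and $J_\sQ\le(1-\delta)J_\sP$ for some $\delta\in(0,1/2]$, then
\[
\cR_\psi(\sP,K)\le\cR_\psi(\sQ,K)+C\epsilon^{*2}\sqrt{\eta/\delta}.
\]
\item[(b)] If $K$ is convex and $J_\sQ\le sJ_\sP$ for some $s\ge1$, then
\[
\cR_\psi(\sP,K)\le s\,\cR_\psi(\sQ,K)+C\epsilon^{*2}\eta^{1/4},
\]
where $C$ may also depend on $s$. For $s=1$, the power $\eta^{1/4}$ can be replaced by $\eta^{1/3}$.
\end{enumerate}
\end{theorem}

\subsection{Minimax Risk}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\sP$ be the exponential family \eqref{eq:family}, or any regular family. Let $\psi$ be admissible and let $K\subset[-M,M]^n$ be star-shaped. Then $c\,\epsilon^{*2}\le\cR_\psi(\sP,K)\le C\epsilon^{*2}$, and the following hold.
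\begin{enumerate}
\item[(i)] For every $\delta\in(0,1/2]$,
\[
\bigl(1-C\sqrt{\eta/\delta}\bigr)\cR_\psi(\sG_{1+\delta},K)\le\cR_\psi(\sP,K)\le\bigl(1+C\sqrt{\eta/\delta}\bigr)\cR_\psi(\sG_{1-\delta},K).
\]
\item[(ii)] With $a=\min_\Theta J$ and $b=\max_\Theta J$,
\[
(1-C\eta^{1/3})\,\cM(K,1/b)\le\cR(\sP,K)\le(1+C\eta^{1/3})\,\cM(K,1/a).
\]
\item[(iii)] If $K$ is convex, then
\[
\left|\frac{\cR_\psi(\sP,K)}{\cR_\psi(\sG,K)}-1\right|\le C\eta^{1/3}.
\]
\item[(iv)] If $K$ is convex and $\eta\le c$, then, with absolute constants $c_0$ and $C_0$,
\[
c_0\,\epsilon^*(\phi(K))^2\le\cR_\phi(\sP,K)\le C_0\,\epsilon^*(\phi(K))^2 .
\]
\end{enumerate}
\end{theorem}

For $\psi$ the identity, the first assertion is the rate of \cite{LYN}. In (i)--(iv), the unspecified dependence on $M$ affects only the remainders and the threshold for $\eta$. Regularity is preserved by admissible changes of parameter, so (iii) and (iv) also apply to sets that are convex in the mean parameter, with $\eta$ computed in that parameter.

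Neither the remainder nor the change of noise level in (i) can be omitted.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] For the Bernoulli family and $M\ge2$, there are convex sets $K_n\subset\Theta^n$ such that, for all fixed $s,\sigma>0$,
\[
\cR(\sP,K_n)\ge(\tfrac14-o(1))n,\qquad
\cR(\sG_s,K_n)\vee\cM(K_n,\sigma^2)\le(10M^2e^{-M}+o(1))n .
\]
\item[(b)] For the Poisson family and $M\ge3$, there is a sequence of star-shaped sets along which $\eta\to0$ and $\limsup\cR(\sP,K)/\cR(\sG,K)\le1/2$.
\end{enumerate}
\end{proposition}

By Lemma \ref{lem:lower}, the sets in (a) satisfy $\cR(\sP,K_n)/\epsilon^{*2}\ge c_0e^M/M^2$ for large $n$. Since $\sigma$ is arbitrary, this persists if $\epsilon^2$ in the entropy equation is multiplied by any constant $\kappa(M)$.

\section{Example}\label{sec:example}

\subsection{Convex Function Classes under Arbitrary Designs}

Suppose $K$ is covered by $N_\infty(\gamma)$ sup-norm balls of radius $\gamma$. Two points of $K\cap B_2(\theta,\epsilon^*)$ in the same ball satisfy $\|x-y\|_3^3\le8\gamma\epsilon^{*2}$. Hence
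\[
\eta\le8\gamma+\frac{\log N_\infty(\gamma)}{\epsilon^{*2}}\qquad\text{for all }\gamma>0 .
\]
Let $K=\{(f(x_1),\dots,f(x_n)):f\in\mathcal F\}$, where $\mathcal F$ is a fixed convex class of $\Theta$-valued functions and the design is arbitrary. If $\mathcal F$ is totally bounded in the sup-norm and $\epsilon^*\to\infty$, then $\eta\to0$, and so
\[
\cR_\psi(\sP,K)\sim\cR_\psi(\sG,K).
\]
This covers H\"older balls on $[0,1]^d$ for every $d$ and every positive smoothness. If $\mathcal F$ only has finite fat-shattering dimension at each scale, then $\log N_\infty(\gamma)=O_{\mathcal F,\gamma}(\log^2n)$ by \cite{ABCH}. The same conclusion then holds whenever $\epsilon^*/\log n\to\infty$.

\subsection{Monotone Regression}

For an interval $\Theta'$, let $K_n(\Theta')$ be the set of nondecreasing sequences of length $n$ with values in $\Theta'$. For Bernoulli data, \cite{LYN} obtained the order $n^{1/3}$. We separate the roles of $n$, $M$ and the family completely.

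\begin{corollary}\label{cor:mono}
The absolute constant
\[
c_*=\sup_{n\ge1,\,w>0}\frac{\cM(K_n([0,w]),1)}{(w^2n)^{1/3}}
\]
is positive and finite. For every regular family and every $M$,
\[
\lim_{n\to\infty}n^{-1/3}\,\cR\bigl(\sP,K_n([-M,M])\bigr)=c_*\left(\int_{-M}^M\frac{dv}{J(v)}\right)^{2/3}.
\]
The limit is $c_*(4M+4\sinh M)^{2/3}$ for Bernoulli data and $c_*(2\sinh M)^{2/3}$ for Poisson data.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The local $\ell_2$-entropy fixes the order of the minimax risk. The local $\ell_3$-entropy bounds how much the leading constant can depend on features of the family other than its Fisher information. When $\eta$ stays bounded away from zero, we obtain only the order of the risk, and Proposition \ref{prop:sharp}(a) shows that the Gaussian constant can then be wrong by a factor exponential in $M$.

\subsection{Future Work}

We do not know whether the exponent $1/3$ is optimal, and we have not evaluated $c_*$. Unbounded constraints, which \cite{LYN} also ask about, are not treated here. Finally, our sharp upper bounds pass through Bayes estimators and the minimax theorem. It would be useful to attain them in polynomial time.

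\appendix

\section{Deferred Proofs}\label{sec:proofs}

\subsection{Preliminary Facts}\label{app:facts}

\paragraph{Regularity.}
For \eqref{eq:family}, condition (R1) holds with constant $\frac12\max_\Theta A''$. Take $\ell_v=T-A'(v)$. The second derivative of $p_w/p_v$ in $w$ is $\{(T-A'(w))^2-A''(w)\}p_w/p_v$. It is bounded in $L^3(P_v)$ as long as $v+3(w-v)$ stays in a fixed compact subset of the interior of the natural parameter space. Taylor's formula then gives (R2). For (R3) take $g=\tanh T$, for which $\mu'(v)=\Cov_v(\tanh T,T)$ is positive and continuous.

Conditions (R1)--(R3) survive an admissible change of parameter. They also survive thinning at a rate $u\ge1/2$, which multiplies $J$ by $u$; here one sets $g=0$ on the erasure symbol.

For $|g|\le1$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
(\E_Pg-\E_Qg)^2\le2\KL(P\|Q).
\end{equation}
So in any regular family $\mu$ is bi-Lipschitz. By (R2) and the boundedness of $\mu$,
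\begin{equation}\label{eq:mu}
\mu(w)=\mu(v)+(w-v)\E_v[g\ell_v]+O((w-v)^2)\qquad(v,w\in\Theta).
\end{equation}
With (R3), this gives $L^{-2}\le J\le L^2$. Hence $\phi$ is admissible, and $\sG_s$ is a reparametrized Gaussian location family, so it is regular.

\paragraph{Bayes risks.}
We have $\cR_\psi(\sP,K)=\sup m(Y)$, the supremum being over finitely supported priors. Indeed, the estimators with values in $\psi(\Theta)^n$ form a weakly compact convex subset of $L^2(P_0^{\otimes n};\mathbb R^n)$. On this set each Bayes risk is convex and norm continuous, hence weakly lower semicontinuous. It is affine in the prior, so the minimax theorem \cite{Sion} applies.

Conditional expectation contracts $L^3$. Therefore
\begin{equation}\label{eq:eight}
\Lambda_i(D)\le8\,\E|\theta_i-\zeta|^3
\end{equation}
for every function $\zeta$ of $D$ and of independent randomization.

\paragraph{Two derivative formulas.}
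If a random set $\mathcal I$ contains each index independently with probability $q$, then for any set function $F$,
\begin{equation}\label{eq:russo}
\frac d{dq}\E F(\mathcal I)=\sum_i\E\bigl[F(\mathcal I\cup\{i\})-F(\mathcal I\setminus\{i\})\bigr].
\end{equation}
Next, let $Z_t=\sqrt t\,\psi(\theta)+N(0,\mathrm{Id})$, with noise independent of $(\theta,D)$. The I-MMSE identity \cite{GSV} states that $I(\theta;Z_t\mid D)=\frac12\int_0^tm(D,Z_{t'})\,dt'$. The integrand is nonincreasing, so
\begin{equation}\label{eq:immse}
m(D,Z_t)\le\frac2t\,I(\theta;Z_t\mid D)\le m(D).
\end{equation}

\subsection{Proofs of Section \ref{sec:theory}}

\subsubsection{Proof of Lemma \ref{lem:lower}}

Let $0<\epsilon^2\le\log N$, where $N=\Nloc_S(\epsilon)\ge2$, and take a corresponding packing of $S\cap B_2(x,\epsilon)$. At noise variance $4$, the law at each packing point has divergence at most $\epsilon^2/8\le\frac18\log N$ from the law at $x$.

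If $N\ge3$, Fano's inequality bounds the average testing error below by $1-\frac18-\frac{\log2}{\log3}>\frac15$. If $N=2$, Pinsker's inequality bounds the total variation distance by $2\sqrt{(\log2)/16}<\frac12$, so the error again exceeds $\frac15$. The risk is thus at least $\frac15(\epsilon/8)^2$. Taking the supremum over $\epsilon$ proves the second claim.

For the first claim, take $S=K$ and contract the packing and its center towards a star center by the factor $(8L)^{-1/2}$. The points stay in $K$, and (R1) gives the same divergence bound. Their images under $\psi$ are $c\epsilon$-separated. \qed

\subsubsection{Proof of Lemma \ref{lem:pilot}}

Let $S$ be bounded and connected, and put $r=\epsilon^*(S)$. If $r^2<\log2$, then $\Nloc_S(\epsilon)=1$ for $\epsilon$ slightly larger than $r$. Connectedness then gives $\diam(S)\le r/4$, and a constant estimator suffices in both claims. So assume $r^2\ge\log2$.

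For $\epsilon\ge r$, let $\mathcal N$ be a maximal subset of $S$ with pairwise distances greater than $\epsilon$. Put $\nu(R)=\max_{x\in S}|\mathcal N\cap B_2(x,R)|$. Then $\nu(4\epsilon)\le\Nloc_S(4\epsilon)$. Since a maximal packing is a covering, $\nu(4R)\le\Nloc_S(4R)\,\nu(R)$. Thus
\begin{equation}\label{eq:count}
\log\nu(4^{k+1}\epsilon)\le\sum_{j=1}^{k+1}\log\Nloc_S(4^j\epsilon).
\end{equation}
Let $v\in\mathcal N$ be within $\epsilon$ of the true parameter. Call $\{w\in\mathcal N:4^k\epsilon<\|w-v\|_2\le4^{k+1}\epsilon\}$ the $k$th shell.

\emph{Second claim.} Take $\epsilon=r$ and use least squares over $\mathcal N$. If a point $w$ with $\|w-v\|_2\ge4r$ is selected, then the noise has inner product at least $\|w-v\|_2^2/4$ with $w-v$. At variance $2^{-11}$, this has probability at most $\exp(-64\|w-v\|_2^2)$. Since $\log\Nloc_S(R)<R^2$ for $R>r$, the sum in \eqref{eq:count} is at most $32\cdot16^kr^2$. So for $k\ge1$ the $k$th shell is selected with probability at most $\exp(-32\cdot16^kr^2)$. Summing over the shells proves the claim.

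\emph{First claim.} Take $S=K$ and $\epsilon=r/\sqrt u$. Contraction towards a star center shows that $\Nloc_K$ is nonincreasing. Hence each term in \eqref{eq:count} is at most $r^2$.

Let $\hat\theta$ minimize $\sum_i(g(Y_i)-\mu(w_i))^2$ over $w\in\mathcal N$, the sum running over the retained indices. For fixed $w$, put $d=\mu(w)-\mu(v)$ and
\[
F_i=d_i\{2g(Y_i)-\mu(v_i)-\mu(w_i)\},\qquad\text{so that}\quad |F_i|\le4|d_i|\le8 .
\]
If $w$ is selected, the sum of the retained $F_i$ is nonnegative. Since $\mu$ is bi-Lipschitz, $\|w-v\|_2\ge C\epsilon$ implies
\[
\sum_i\E F_i=2\langle\mu(\theta)-\mu(v),d\rangle-\|d\|_2^2\le-\|d\|_2^2/2 .
\]
For such $w$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
\[
\mathbb P(\hat\theta=w)\le\prod_i\bigl\{1+u\,\E(e^{F_i/64}-1)\bigr\}\le\exp(-u\|d\|_2^2/256).
\]
For $k\ge C$, the $k$th shell is therefore selected with probability at most $\exp\{r^2(k+1-c\,16^k)\}$. As $r^2\ge\log2$, summation gives $\E\|\hat\theta-\theta\|_2^3\le C\epsilon^3$. \qed

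\subsubsection{Proof of Lemma \ref{lem:cubic}}

Choose $\tau$ with $\tau^3+\log N\le2\Delta$, where $N=N_3(\tau)$.

\emph{Step 1: a short description of $\theta$.} Let $\hat\theta$ be the pilot estimator computed from $Y^{u/4}$. Let $k$ be the least positive integer with $\|\theta-\hat\theta\|_2\le k\epsilon^*/\sqrt u$. By Lemma \ref{lem:pilot}, $\E k^3\le C$, and hence $H(k)\le C$.

Contraction towards a star center by $\sqrt u/k$ maps $K\cap B_2(\hat\theta,k\epsilon^*/\sqrt u)$ into a set $K\cap B_2(x,\epsilon^*)$ with $x\in K$. So the former set is covered by $N$ $\ell_3$-balls of radius $k\tau/\sqrt u$. By clipping, their centers can be taken in $\Theta^n$.

If $N\ge2$, let $U$ be the center of the first ball that contains $\theta$. Then $H(U\mid Y^{u/4})\le H(k)+\log N\le C\log N$. If $N=1$, let $U=\hat\theta$, which has conditional entropy zero. In both cases $\|\theta-U\|_3\le2k\tau/\sqrt u$, so
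\begin{equation}\label{eq:U}
\E\|\theta-U\|_3^3\le C\Delta u^{-3/2},\qquad H(U\mid Y^{u/4})\le C\Delta .
\end{equation}

\emph{Step 2: removing the description.} Reveal each erased observation independently with probability $q\in[0,u/4]$. This gives a thinned sample $Y^{u'}$ with $u'\le u/2$. Let $\mathcal I$ be its set of retained indices, and put
\[
a_i=\E[\mu(\theta_i)\mid Y^{u'},Y^{u/4},U],\qquad b_i=\E[\mu(\theta_i)\mid Y^{u'},Y^{u/4}].
\]
For $i\notin\mathcal I$, these are also the conditional means of $g(Y_i)$. By \eqref{eq:russo}, the chain rule and \eqref{eq:pinsker},
\[
\frac d{dq}I(U;Y^{u'}\mid Y^{u/4})=\sum_iI(U;Y_i\mid Y^{u'}_{-i},Y^{u/4})\ge\frac12\,\E\sum_{i\notin\mathcal I}(a_i-b_i)^2 .
\]
The information being differentiated lies in $[0,C\Delta]$ by \eqref{eq:U}. Hence there is $q\in[0,u/4]$ for which $\E\sum_{i\notin\mathcal I}(a_i-b_i)^2\le C\Delta/u$.

As in \eqref{eq:eight}, we have $\E\|\mu(\theta)-a\|_3^3\le8\,\E\|\mu(\theta)-\mu(U)\|_3^3\le C\Delta u^{-3/2}$. Since $|a_i-b_i|\le2$, it follows that
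\[
\E\sum_{i\notin\mathcal I}|\mu(\theta_i)-b_i|^3\le C\Delta u^{-3/2}.
\]
On the event $\{i\notin\mathcal I\}$, $b_i$ equals $b_i'=\E[\mu(\theta_i)\mid Y^{u'}_{-i}]$. This event has probability at least $1/2$ and is independent of $(\theta,Y^{u'}_{-i})$. By (R3),
\[
\sum_i\E|\theta_i-\mu^{-1}(b_i')|^3\le C\Delta u^{-3/2}.
\]
Finally, $Y^{u'}_{-i}$ can be generated from $Y^u_{-i}$ by further thinning, so \eqref{eq:eight} completes the proof. \qed

\subsubsection{Proof of Lemma \ref{lem:one}}

Put $z=\xi-\bar\xi$, and let $\xi'$ be an independent copy of $\xi$. Note that $V^2\le\E z^4\le2M\Lambda$.

(a) With $\bar P$ the marginal law of $Y$,
\[
I(\xi;Y)=\E\KL(P_\xi\|P_{\bar\xi})-\KL(\bar P\|P_{\bar\xi}).
\]
For $x\ge-1$ we have $|(1+x)\log(1+x)-x-x^2/2|\le|x|^3/2$. Apply this to $x=p_\xi/p_{\bar\xi}-1$. When $|z|\le1/L$, (R2) gives
\[
\KL(P_\xi\|P_{\bar\xi})=\tfrac12J(\bar\xi)z^2+O(|z|^3).
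\]
When $|z|>1/L$, the same formula follows from (R1), because $z^2\le L|z|^3$.

It remains to show that $\KL(\bar P\|P_{\bar\xi})=O(\Lambda)$. Let $q=\mathbb P(|z|>1/L)\le L^3\Lambda$. If $q>1/2$, the bound $4LM^2$ from (R1) suffices. Otherwise, let $\bar P_0$ be the law of $Y$ given $|z|\le1/L$. The mean of $z$ given this event is at most $4Mq$ in absolute value. By convexity and (R2),
\[
\KL(\bar P\|P_{\bar\xi})\le4LM^2q+\Bigl\|\frac{d\bar P_0}{dP_{\bar\xi}}-1\Bigr\|^2_{L^2(P_{\bar\xi})}
\le4LM^2q+(4LMq+2LV)^2=O(\Lambda).
\]

(b) Let $F(Y)=\E[f(\xi)\mid Y]-\E f(\xi)$ and $\sigma^2=\E F^2$. Squared Hellinger distance is at most the Kullback--Leibler divergence. So Cauchy--Schwarz and (R1) give
\[
|\E_vF-\E_wF|\le\sqrt L\,|v-w|\,(2\E_vF^2+2\E_wF^2)^{1/2}.
\]
Therefore
\[
\sigma^2=\tfrac12\E\bigl[(f(\xi)-f(\xi'))(\E_\xi F-\E_{\xi'}F)\bigr]\le C\sigma\,\{\E(\xi-\xi')^4\}^{1/2},
\]
and $\sigma^2=O(\Lambda)$.

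(c) By the mean value theorem, $\Var\chi(\xi)=\frac12\E[\chi'(\zeta)^2(\xi-\xi')^2]$ with $\zeta$ between $\xi$ and $\xi'$. Replacing $\zeta$ by $\bar\xi$ costs $O(\Lambda)$, which proves the first formula.

Next apply (a), conditionally on $Y$, to the Gaussian location family with input $\chi(\xi)$. Bounding the conditional third moments as in \eqref{eq:eight}, we get
\[
I(\xi;X'\mid Y)=\tfrac12\E\Var(\chi(\xi)\mid Y)+O(\Lambda).
\]
By (b), this equals $\frac12\Var\chi(\xi)+O(\Lambda)$. \qed

\subsubsection{Proof of Lemma \ref{lem:stable}}

By \eqref{eq:russo} and conditional independence,
\[
\int_{1-\delta}^1\sum_iI(D;Y_i\mid Y^u_{-i})\,du=I(D;Y)-I(D;Y^{1-\delta})\le I(\theta;D\mid Y^{1-\delta}).
\]
Fix $u\in[1-\delta,1]$ at which the integrand is at most $\delta^{-1}I(\theta;D\mid Y^{1-\delta})$. For a function $f$, put
\[
d_i(f)=\E[f(\theta_i)\mid Y^u_{-i},D]-\E[f(\theta_i)\mid Y^u_{-i}].
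\]
By \eqref{eq:pinsker}, $\E d_i(\mu)^2\le2I(D;Y_i\mid Y^u_{-i})$.

Both $\psi$ and $\mu$ have first-order expansions with quadratic remainders; see \eqref{eq:mu}. So each commutes with a conditional expectation up to a constant times the conditional variance of $\theta_i$. Let $V_i$ and $V_i'$ be the two conditional variances involved. By (R3),
\[
|d_i(\psi)|\le C\bigl(|d_i(\mu)|+V_i+V_i'\bigr).
\]
A squared variance is at most $2M$ times the third absolute central moment. Lemma \ref{lem:cubic} therefore gives
\[
\sum_i\E d_i(\psi)^2\le\frac C\delta I(\theta;D\mid Y^{1-\delta})+C\Delta .
\]
On the other hand,
\[
m(Y)\le\sum_i\E\Var(\psi(\theta_i)\mid Y^u_{-i})=\sum_i\E\Var(\psi(\theta_i)\mid Y^u_{-i},D)+\sum_i\E d_i(\psi)^2 .
\]
By Lemma \ref{lem:one}(b), revealing $Y_i$ lowers $\E\Var(\psi(\theta_i)\mid Y^u_{-i},D)$ by at most $C\Lambda_i(Y^u_{-i},D)$. So the first sum on the right is at most $m(Y^u,D)+C\Delta$. Since $m(Y^u,D)\le m(Y^{1-\delta},D)$, the lemma follows. \qed

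\subsubsection{Proof of Theorem \ref{thm:compare}}

Fix $\delta\in(0,1/2]$ and $t\in(0,1]$. Put $\lambda=1$ in case (a), and $\lambda=\sqrt{(1-\delta)/s}$ in case (b). In both cases $(1-\delta)J_\sP-\lambda^2J_\sQ$ is nonnegative and Lipschitz. Let $\chi$ be a primitive of its square root, and put
\[
\Xi=\Delta\bigl\{1+(1-\lambda)t^{-1/2}\bigr\}.
\]

\emph{Step 1: auxiliary observations.} Fix a prior on $K$, and write $\bar Y=Y^{1-\delta}$. Let $W$ be a fresh sample from $\sP$ at $\theta$, thinned at rate $t$. Define
\[
\tilde\theta=\E[\theta\mid W],\qquad\theta^\lambda=\tilde\theta+\lambda(\theta-\tilde\theta).
\]
Then $\theta^\lambda\in K$, since either $\lambda=1$ or $K$ is convex. Given $(\theta,W)$, draw the following independently of each other and of $Y$:
\[
X_i\sim Q_{\theta_i^\lambda},\qquad X_i'\sim N(\chi(\theta_i),1),\qquad Z\sim N(\sqrt t\,\psi(\theta),\mathrm{Id}).
\]

Suppose that, for each $i$, the data $D_i$ contain $W$. Suppose also that they contain, apart from the $i$th entry, a thinning of $Y$ or of $X$ at a common rate of at least $1/4$. Let $\bar\theta_i$ and $V_i$ be the mean and variance of $\theta_i$ given $D_i$. We claim that
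\begin{equation}\label{eq:errors}
\sum_i\Bigl\{\Lambda_i(D_i)+(1-\lambda)\,\E\bigl[|\bar\theta_i-\tilde\theta_i|V_i\bigr]\Bigr\}\le C\Xi .
\end{equation}
Indeed, $\sum_i\Lambda_i(D_i)\le C\Delta$ by Lemma \ref{lem:cubic}. For a thinning of $X$, the lemma is applied to $\sQ$ and to the law of $\theta^\lambda$ given $W$; the central third moments of $\theta_i$ are $\lambda^{-3}$ times those of $\theta_i^\lambda$. The same lemma gives $\sum_i\Lambda_i(W)\le C\Delta t^{-3/2}$. By the inequalities of H\"older and Jensen,
\[
\sum_i\E\bigl[|\bar\theta_i-\tilde\theta_i|V_i\bigr]\le\Bigl(\sum_i\Lambda_i(W)\Bigr)^{1/3}\Bigl(\sum_i\Lambda_i(D_i)\Bigr)^{2/3}\le C\Delta t^{-1/2}.
\]
This proves \eqref{eq:errors}.

\emph{Step 2: exchanging the observations.} For $\beta\in[0,1]$, form a hybrid sample $O^\beta$. Independently for each $i$, its $i$th entry is $\bar Y_i$ with probability $\beta$ and $(X_i,X_i')$ otherwise, and the choice is recorded. Let $D$ be either $W$ or $(W,Z)$, and put $D_i=(O^\beta_{-i},D)$. By \eqref{eq:russo} and the chain rule,
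\[
\frac d{d\beta}I(\theta;O^\beta\mid D)=\sum_i\bigl\{I(\theta_i;\bar Y_i\mid D_i)-I(\theta_i;X_i,X_i'\mid D_i)\bigr\}.
\]
Apply Lemma \ref{lem:one} conditionally on $D_i$, which fixes $\tilde\theta_i$. Up to errors $O(\Lambda_i(D_i))$,
\begin{align*}
I(\theta_i;\bar Y_i\mid D_i)&=\tfrac12\E\bigl[(1-\delta)J_\sP(\bar\theta_i)V_i\bigr],\\
I(\theta_i;X_i\mid D_i)&=\tfrac12\E\bigl[\lambda^2J_\sQ\bigl(\tilde\theta_i+\lambda(\bar\theta_i-\tilde\theta_i)\bigr)V_i\bigr],\\
I(\theta_i;X_i'\mid X_i,D_i)&=\tfrac12\E\bigl[\chi'(\bar\theta_i)^2V_i\bigr].
\end{align*}
Replacing the argument of $J_\sQ$ by $\bar\theta_i$ costs at most $C(1-\lambda)\E[|\bar\theta_i-\tilde\theta_i|V_i]$. After this replacement, the last two lines add up to the first, by the choice of $\chi$.

If $\beta\ge1/2$, the hybrid contains a thinning of $Y$ at rate at least $1/4$. Otherwise it contains a thinning of $X$ at rate at least $1/2$. So \eqref{eq:errors} applies for every $\beta$, and integration gives
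\[
|I(\theta;\bar Y\mid D)-I(\theta;X,X'\mid D)|\le C\Xi .
\]
For any data $O$, the chain rule gives
\[
I(\theta;Z\mid O,W)=I(\theta;Z\mid W)+I(\theta;O\mid W,Z)-I(\theta;O\mid W).
\]
Using both choices of $D$, we obtain $I(\theta;Z\mid\bar Y,W)\le I(\theta;Z\mid X,X',W)+C\Xi$. By \eqref{eq:immse},
\begin{equation}\label{eq:step2}
m(\bar Y,W,Z)\le m(X,W)+C\Xi/t .
\end{equation}

\emph{Step 3: removing $W$ and $Z$.} Let $\hat\theta(\bar Y)$ be the pilot estimator. The information $I(\theta;W,Z\mid\bar Y)$ is at most the expected divergence between the laws of $(W,Z)$ at $\theta$ and at $\hat\theta$. By (R1) and Lemma \ref{lem:pilot}, this is at most $Ct\,\E\|\theta-\hat\theta\|_2^2\le Ct\epsilon^{*2}$. Lemma \ref{lem:stable} now gives
\begin{equation}\label{eq:step3}
m(Y)\le m(\bar Y,W,Z)+C\Delta+Ct\epsilon^{*2}/\delta .
\end{equation}

\emph{Step 4: undoing the contraction.} Given $W$, the sample $X$ comes from $\sQ$ under a finitely supported prior for $\theta^\lambda\in K$. Hence
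\[
\sum_i\E\Var(\psi(\theta_i^\lambda)\mid X,W)\le\cR_\psi(\sQ,K).
\]
Take $D_i=(X,W)$. By Lemma \ref{lem:one}(c), up to errors $O(\Lambda_i(D_i))$, the expected conditional variances of $\psi(\theta_i)$ and $\psi(\theta_i^\lambda)$ are
\[
\E\bigl[\psi'(\bar\theta_i)^2V_i\bigr]\qquad\text{and}\qquad
\lambda^2\,\E\bigl[\psi'\bigl(\tilde\theta_i+\lambda(\bar\theta_i-\tilde\theta_i)\bigr)^2V_i\bigr].
\]
So \eqref{eq:errors} gives $\lambda^2m(X,W)\le\cR_\psi(\sQ,K)+C\Xi$. Combine this with \eqref{eq:step2} and \eqref{eq:step3}, and take the supremum over priors:
\begin{equation}\label{eq:master}
\cR_\psi(\sP,K)\le\lambda^{-2}\cR_\psi(\sQ,K)+C\epsilon^{*2}\Bigl\{\frac t\delta+\frac\eta t+\frac{(1-\lambda)\eta}{t^{3/2}}\Bigr\}.
\end{equation}

\emph{Step 5: choice of parameters.} Both minimax risks are at most $C\epsilon^{*2}$ by Lemma \ref{lem:pilot}. We may therefore assume $\eta\le1/16$.

In case (a), take $t=\sqrt{\eta\delta}$. In case (b), take $t=\delta^2$ and note that $\lambda^{-2}\le s(1+2\delta)$. The excess over $s\,\cR_\psi(\sQ,K)$ in \eqref{eq:master} is then at most $C\epsilon^{*2}(\delta+\eta/\delta^3)$, and we take $\delta=\eta^{1/4}$. If $s=1$, then $1-\lambda\le\delta$. The excess is then at most $C\epsilon^{*2}(\delta+\eta/\delta^2)$, and we take $\delta=\eta^{1/3}$. \qed

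\subsubsection{Proof of Theorem \ref{thm:main}}

By Lemmas \ref{lem:lower} and \ref{lem:pilot}, the minimax risk of every regular family on $K$ lies between $c\,\epsilon^{*2}$ and $C\epsilon^{*2}$. This is the first assertion. It also turns the additive remainders of Theorem \ref{thm:compare} into relative ones.

(i) Apply Theorem \ref{thm:compare}(a) to the pair $(\sP,\sG_{1-\delta})$. Then apply it to $(\sG_{1+\delta},\sP)$, with $\delta/(1+\delta)$ in place of $\delta$.

(ii) We may assume $\eta\le1/8$. Argue as in (i), using the Gaussian location families with Fisher informations $(1-\delta)a$ and $(1+\delta)b$. For $\lambda\le1$, a translate of $\lambda K$ lies in $K$, so
\[
\lambda^2\cM(K,\sigma^2/\lambda^2)=\cM(\lambda K,\sigma^2)\le\cM(K,\sigma^2).
\]
Removing the factors $1\pm\delta$ thus costs a factor $1+O(\delta)$. Take $\delta=\eta^{1/3}$.

(iii) Apply Theorem \ref{thm:compare}(b) with $s=1$ to $(\sP,\sG)$ and to $(\sG,\sP)$.

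(iv) Apply Theorem \ref{thm:compare}(b) with $\psi=\phi$, first to $(\sP,\sG_{2^{11}})$ with $s=2^{11}$, and then to $(\sG_{1/4},\sP)$ with $s=4$. For $\eta\le c$, both remainders are at most $\frac12\cR_\phi(\sP,K)$. Hence
\[
\tfrac29\,\cM(\phi(K),4)\le\cR_\phi(\sP,K)\le2^{12}\cM(\phi(K),2^{-11}).
\]
The set $\phi(K)$ is bounded and connected, so the second claims of Lemmas \ref{lem:lower} and \ref{lem:pilot} finish the proof. \qed

\subsubsection{Proof of Proposition \ref{prop:sharp}}

(a) Let $\pi(v)=e^v/(1+e^v)$, and define $q\in(0,1)$ by $(1-q)\pi(-M)+q/2=\pi(1-M)$. Since $\pi'(v)\le e^v$ and $M\ge2$, we have $q\le5e^{-M}$. Put
\[
K_n=\Bigl\{(\alpha-M)\one+z:\ \alpha\in[0,1],\ z\in[0,M]^n,\ \sum_iz_i\le2Mqn\Bigr\}.
\]
Let $\theta^0=(1-M)\one$. Let $\theta^1$ have independent coordinates, equal to $0$ with probability $q$ and to $-M$ otherwise. These two priors give the same law of $Y$. Also $\|\theta^1-\theta^0\|_2^2\ge n$, and $\theta^1\in K_n$ with probability tending to one. Estimators may be assumed to take values in $\Theta^n$, so the losses are $O(n)$. It follows that $\cR(\sP,K_n)\ge(\frac14-o(1))n$.

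Now let $\theta\in K_n$ have coordinate average $\bar\theta$. Then
\[
\|\theta-\bar\theta\one\|_2^2\le\|z\|_2^2\le2M^2qn\le10M^2e^{-M}n .
\]
In the model $\sG_s$, every polynomial in $\phi(\theta_i)$ has an unbiased estimator of bounded variance, given by Hermite polynomials. Approximating $\phi^{-1}$ uniformly by polynomials, we can estimate $\bar\theta$ with mean squared error $o(1)$, uniformly over $\Theta^n$. Using this estimate in every coordinate proves the bound for $\sG_s$. For $\cM(K_n,\sigma^2)$, use the sample mean.

(b) Let $f(x)=\int_0^xye^y\,dy$, which is log-concave on $(0,\infty)$. For small $h>0$, put
\[
D(\lambda)=\KL(P_{\lambda(h-M)}\|P_{-\lambda M})=e^{-\lambda M}f(\lambda h),\qquad
D_G=\tfrac12\{\phi(h-M)-\phi(-M)\}^2 .
\]
As $h\to0$,
\[
e^MD(1)=\frac{h^2}2+\frac{h^3}3+O(h^4),\qquad e^MD_G=\frac{h^2}2+\frac{h^3}4+O(h^4),\qquad\frac{D(1/2)}{D(1)}\to\frac{e^{M/2}}4>1 .
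\]
Fix a small $h$ and $\gamma\in(D_G,D(1))$. By log-concavity, $D(\lambda)\ge D(1)$ on $[1/2,1]$. Split $n=Nk$ coordinates into $N=\lceil e^{\gamma k}\rceil$ blocks $B_j$ of size $k$, and put
\[
K=\{\lambda(h\one_{B_j}-M\one):\lambda\in[0,1],\ 1\le j\le N\}.
\]
We let $k\to\infty$.

In the Poisson model, the expected sample mean is $e^{-\lambda M}\{1+(e^{\lambda h}-1)/N\}$. Its derivative in $\lambda$ is bounded away from zero, so $\lambda$ can be estimated with mean squared error $O(1/n)$. Estimate $j$ by the block with the largest sum. Apply Chebyshev's inequality to the true block and Chernoff's bound to the others. Since $D(\lambda)\ge D(1)>\gamma$, the estimate is correct with probability tending to one, uniformly over $\lambda\in[1/2,1]$. For $\lambda\le1/2$, a wrong block costs at most $2\lambda^2kh^2\le kh^2/2$. Hence $\cR(\sP,K)\le(\frac12+o(1))kh^2$.

In the model $\sG$, take $\lambda=1$ and $j$ uniform. The standardized block sums are independent normals with unit variance, and the true one is shifted by $\sqrt{2kD_G}$. The maximum of the others is $(1+o_{\mathbb P}(1))\sqrt{2k\gamma}$. So the Bayes rule finds $j$ with probability tending to zero. Equivalently, the posterior weights $\omega_j$ satisfy $\E\max_j\omega_j\to0$. The Bayes risk is therefore $kh^2(1-\E\sum_j\omega_j^2)\sim kh^2$.

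Finally, $\epsilon^{*2}=O(k)$ by Lemma \ref{lem:lower}. A difference of two points of $K$ is a constant vector plus a vector that is bounded by $h$ and supported on two blocks. So \eqref{eq:etabound} gives $\eta\le h+\epsilon^*/\sqrt{n-2k}=h+o(1)$. A diagonal sequence with $h\to0$ completes the proof. \qed

\subsection{Proofs of Section \ref{sec:example}}

\subsubsection{Proof of Corollary \ref{cor:mono}}

For $p\ge1$ and any probability measure, the monotone $[0,1]$-valued functions have $L^p$-entropy at most $C_p/\epsilon$ at radius $\epsilon$ \cite[Theorem 2.7.5]{VW}. So for a fixed interval $\Theta'$, the $\ell_p$-entropy of $K_n(\Theta')$ at radius $\tau$ is $O(n^{1/p}/\tau)$. Taking $p=2$ and $p=3$ gives $\epsilon^{*2}=O(n^{1/3})$ and $\Delta=O(n^{1/4})$. The additive remainder in Theorem \ref{thm:main}(ii) is therefore
\begin{equation}\label{eq:rem}
O(\epsilon^{*4/3}\Delta^{1/3})=O(n^{11/36})=o(n^{1/3}).
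\end{equation}

\emph{The Gaussian constant.} Put $\rho(n,w)=\cM(K_n([0,w]),1)$, which is nondecreasing in both arguments. Concatenating sequences under product priors, and restricting to sequences that are constant on blocks of length $k$, give respectively
\[
\rho(n+n',w+w')\ge\rho(n,w)+\rho(n',w'),\qquad\rho(kn,w/\sqrt k)\ge\rho(n,w).
\]
Fix $n_0$, $w_0$ and $w$. Let $j_k=\lfloor w\sqrt k/w_0\rfloor$ and $n_k=j_kkn_0$. Then $\rho(n_k,w)\ge j_k\,\rho(n_0,w_0)$. Moreover, $(w^2n_k)^{1/3}\sim j_k(w_0^2n_0)^{1/3}$ and $n_{k+1}/n_k\to1$. Taking the supremum over $(n_0,w_0)$ shows that
\[
\rho(n,w)/(w^2n)^{1/3}\to c_*\qquad\text{for every }w>0 .
\]
The limit is positive, and it is finite because $\rho(n,1)=O(n^{1/3})$ by Lemma \ref{lem:pilot}. By rescaling, for an interval $\Theta'$ of length $w$ and any $a>0$,
\begin{equation}\label{eq:rho}
\cM(K_n(\Theta'),1/a)\le c_*(w/a)^{2/3}n^{1/3},
\end{equation}
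and the ratio of the two sides tends to one as $n\to\infty$.

Split $\Theta$ into consecutive intervals $\Theta_1,\dots,\Theta_l$ of length $w=2M/l$. Let $a_j$ and $b_j$ be the minimum and maximum of $J$ on $\Theta_j$. Theorem \ref{thm:main} applies on each $\Theta_j$ after a translation.

\emph{Lower bound.} If $\sum_jn_j=n$, then $K_n(\Theta)$ contains $\prod_jK_{n_j}(\Theta_j)$. Choose $n_j$ asymptotically proportional to $w/b_j$. Using product priors, Theorem \ref{thm:main}(ii), \eqref{eq:rem} and the asymptotic equality in \eqref{eq:rho}, we get
\[
\cR(\sP,K_n(\Theta))\ge\sum_jc_*(w/b_j)^{2/3}n_j^{1/3}-o(n^{1/3})
=c_*\Bigl(\sum_j\frac w{b_j}\Bigr)^{2/3}n^{1/3}-o(n^{1/3}).
\]

\emph{Upper bound.} Fix a prior and $\delta\in(0,1/2]$. Let $D=(n_1,\dots,n_l)$ count the coordinates of $\theta$ in each interval, with common endpoints assigned to the left. Then $H(D)\le l\log(n+1)$. By Lemma \ref{lem:stable},
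\[
m(Y)\le m(Y^{1-\delta},D)+o(n^{1/3}),
\]
uniformly over priors. Given $D$, the $j$th block of $\theta$ lies in $K_{n_j}(\Theta_j)$. Estimate the blocks separately. Apply Theorem \ref{thm:main}(ii) to the thinned family, whose Fisher information on $\Theta_j$ is at least $(1-\delta)a_j$. By \eqref{eq:rem}, \eqref{eq:rho} and H\"older's inequality,
\[
m(Y)\le\E\sum_jc_*\Bigl(\frac w{(1-\delta)a_j}\Bigr)^{2/3}n_j^{1/3}+o(n^{1/3})
\le c_*\Bigl(\sum_j\frac w{(1-\delta)a_j}\Bigr)^{2/3}n^{1/3}+o(n^{1/3}).
\]
Take the supremum over priors. Let $n\to\infty$, and then $\delta\to0$ and $l\to\infty$. Both Riemann sums converge to $\int_{-M}^Mdv/J(v)$.

The two special cases follow from $1/J(v)=2+2\cosh v$ for the Bernoulli family and $1/J(v)=e^{-v}$ for the Poisson family. \qed

\end{document}
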